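# On asymptotic behavior and global error bounds for polynomials quasi-convex on a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial of degree at most $d$ that is quasi-convex on a polyhedron $P$, with no assumption outside $P$. We prove that the distance from $x\in P$ to any nonempty level set $\{y\in P:f(y)\le\lambda\}$ is at most $\tau([f(x)-\lambda]_++[f(x)-\lambda]_+^{1/d})$, where $\tau$ depends neither on $x$ nor on $\lambda$. Both exponents are optimal, and polyhedra are the only closed convex sets on which this holds for all such polynomials. For levels bounded away from the infimum, the bound persists on every closed convex set at finite Hausdorff distance from a polyhedron.

## 1 Introduction

Consider the solution set of a constrained inequality,
$$S_\lambda=\{x\in C:f(x)\le\lambda\},$$
where $C\subseteq\mathbb R^m$ is nonempty, closed and convex, and $f$ is a polynomial of degree at most $d\ge1$. A global error bound estimates $\operatorname{dist}(x,S_\lambda)$ on all of $C$ by the residual $[f(x)-\lambda]_+=\max\{f(x)-\lambda,0\}$. Li [7, Theorem 4.2] proved that if $f$ is convex, $C=\mathbb R^m$ and $S_0\ne\emptyset$, then for some $\tau>0$
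$$\operatorname{dist}(x,S_0)\le\tau\big([f(x)]_++[f(x)]_+^{1/\kappa(m,d)}\big),\qquad \kappa(m,d)=(d-1)^m+1. \tag{1.1}$$
A main step was to show that convex polynomials are asymptotically well behaved (AWB) in the sense of [1]: $\nabla f(x_n)\to0$ implies $f(x_n)\to\inf f$.

More is known in the convex case. Yang [17] treated convex polynomials with and without polyhedral constraints, and the exponent $1/d$ already appears in [17, Theorem 4.3]; see also [18, Proposition 2.3]. Li [8] studied piecewise convex polynomials, and Ngai [11] studied convex systems over polyhedra. Recently Yi, Li and Pong [18] obtained the local exponent $d^{-\min\{r,m\}}$ for $r$ convex polynomial inequalities. Without convexity, a Hölder type global bound can fail, both for polynomials [5] and for quasi-convex functions [14].

We have two aims: to remove convexity from (1.1), and to determine which sets $C$ can be allowed. Our main result, Theorem 4.2, states that *if $C$ is a polyhedron and $f$ is quasi-convex on $C$, then there is $\tau>0$ such that, for every $\lambda$ with $S_\lambda\ne\emptyset$,*
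$$\operatorname{dist}(x,S_\lambda)\le\tau\big([f(x)-\lambda]_++[f(x)-\lambda]_+^{1/d}\big)\quad\text{for all }x\in C. \tag{1.2}$$
Since $\kappa(m,d)\ge d$, this contains (1.1). The optimal exponent of the convex theory therefore survives when only the level sets in $C$ are convex, and one constant serves all levels. No compactness or Slater condition is needed. We are not aware of an earlier global bound for this class with any exponent. Theorem 4.4 shows that the conclusion, even for convex quadratics alone, forces $C$ to be a polyhedron.

The convex theory uses the fact that a convex polynomial is affine, with a fixed slope, along each recession direction of its level sets. In our class the rate of decrease can tend to zero near the boundary of $C$ (Example 3.1). We handle this by rescaling $f$ along a sequence on which descent stalls and proving a rigidity property of the limit polynomial.

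Some ingredients are borrowed. The passage from asymptotic behavior to error bounds follows [7]. Factoring out directions of constancy is the usual device in Frank–Wolfe theorems [2, 3, 9, 12]. Our converse results use Mirkil's theorem and squared distances to affine subspaces, as Martínez-Legaz, Noll and Sosa [9] do for attainment of infima. A related characterization of polyhedral cones is [16, Theorem 6.1].

Section 2 collects the tools. Section 3 proves an AWB property for quasi-convex polynomials. Section 4 derives the error bounds and their converses.

## 2 Preliminaries

We write $C^\infty$ for the recession cone of $C$, $\mathbb B(x,\rho)$ for the closed Euclidean ball, and $\partial_v$ for the derivative in direction $v$. Inequalities between vectors are componentwise. Standard facts of convex analysis [13] are used freely.

A function $f$ is *quasi-convex on* $C$ if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in C$ and $z\in[x,y]$. Let $Q_d(C)$ be the set of polynomials of degree at most $d$ with this property. For $f\in Q_d(C)$, $x\in C$ and $\rho>0$, put
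$$f_*=\inf_Cf,\qquad \Delta_\rho(x)=f(x)-\min_{C\cap\mathbb B(x,\rho)}f,\qquad \Delta=\Delta_1 .$$
For a polynomial $F$, $\|F\|_1$ is the sum of the absolute values of its coefficients. Convergence of polynomials refers to this norm.

We need four known facts.

**(P1)** (Hoffman [6]) If the polyhedra $P_1,\dots,P_r$ have a common point, there is $\kappa>0$ with $\operatorname{dist}(x,\bigcap_iP_i)\le\kappa\sum_i\operatorname{dist}(x,P_i)$ for all $x$.

**(P2)** (Mirkil [10]; see [9, Lemma 1]) A convex cone $K\subseteq\mathbb R^m$ is polyhedral if its orthogonal projection onto every subspace is closed or, equivalently, if $K+L$ is closed for every subspace $L$.

**(P3)** (cf. [4, 15]) If $\phi\ge0$ is a semialgebraic function with infimum $0$, there is a semialgebraic curve $y(s)$, $s\ge1$, in its domain with $\phi(y(s))\le1/s$. As $s\to\infty$, a semialgebraic function of $s$ is either eventually zero or asymptotic to $cs^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$.

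**(P4)** (Equivalence of norms) There is $\gamma=\gamma(d)\ge1$ such that, for all $\psi(t)=\sum_{j=0}^dc_jt^j$ and $\rho>0$,
$$\sum_j|c_j|\rho^j\le\gamma\max_{[0,\rho]}|\psi| .$$
In particular, $|\psi(\ell)|\le\gamma(\ell/\rho)^d\max_{[0,\rho]}|\psi|$ for $\ell\ge\rho$.

The first lemma replaces the subgradient inequality.

**Lemma 2.1.** *Let $f\in Q_d(C)$ and $x,y\in C$.*

(1) *If $0<\rho\le\rho'$, then $\Delta_{\rho'}(x)\le\gamma(\rho'/\rho)^d\Delta_\rho(x)$. In particular,*
$$f(x)-f(y)\le\gamma\max\{1,\|x-y\|\}^d\Delta(x). \tag{2.1}$$

(2) *If $f(y)\le f(x)$, $\|y-x\|\ge1$ and $u=(y-x)/\|y-x\|$, then every coefficient of $t\mapsto f(x)-f(x+tu)$ has absolute value at most $\gamma\Delta(x)$.*

*Proof.* Suppose that $f(y)\le f(x)$ and $\ell=\|y-x\|\ge\rho$. By quasi-convexity, $\psi(t)=f(x)-f(x+t(y-x)/\ell)$ takes values in $[0,\Delta_\rho(x)]$ on $[0,\rho]$. With $\rho=1$, (P4) gives (2). For general $\rho$ it gives $f(x)-f(y)\le\gamma(\ell/\rho)^d\Delta_\rho(x)$. Every other $y\in C$ satisfies $f(x)-f(y)\le\Delta_\rho(x)$, so (1) follows. □

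**Lemma 2.2.** *Let $H$ be a polynomial that is quasi-convex on a closed convex set $D$ with nonempty interior. Let $v\in D^\infty$, and suppose that $H$ is bounded above on $\xi_0+\mathbb R_+v$ for some $\xi_0\in D$. Then*

(1) *$t\mapsto H(\xi+tv)$ is nonincreasing on $\mathbb R_+$ for every $\xi\in D$.*

*If also $\partial_vH\not\equiv0$, then*

(2) *$H(\xi+tv)\to-\infty$ as $t\to\infty$, for every $\xi\in\operatorname{int}D$;*

(3) *if $\xi\in D$ and $H$ is constant on $\xi+\mathbb R_+v$, then $\langle\nabla H(\xi+v),\eta-\xi\rangle\le0$ for all $\eta\in D$.*

*Proof.* (1) Some level set of $H$ in $D$ contains both $\xi$ and $\xi_0+\mathbb R_+v$. Being closed and convex, it contains $\xi+\mathbb R_+v$. So the polynomial $H(\xi+tv)$ is constant or tends to $-\infty$. In both cases $H(\xi+tv)\le H(\xi)$ for large $t$, and hence for all $t\ge0$ by quasi-convexity. Apply this at each point of the half-line.

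(2) The set of $\xi\in D$ with $H(\xi+tv)\to-\infty$ is convex by quasi-convexity. By (1) it contains every $\xi\in D$ with $\partial_vH(\xi)\ne0$, so it is dense in $D$. It therefore contains $\operatorname{int}D$.

(3) By continuity we may take $\eta\in\operatorname{int}D$. Choose $t\ge1$ with $H(\eta+tv)\le H(\xi)$. For $0<s\le1/t$, (1) and quasi-convexity give
$$H(\xi+s(\eta-\xi)+v)\le H\big((1-s)\xi+s(\eta+tv)\big)\le H(\xi)=H(\xi+v).$$
Now differentiate at $s=0$. □

**Remark 2.1.** Let $f\in Q_d(C)$, and suppose that $(f\circ B_n-c_n)/M_n\to H$, where the maps $B_n$ are affine, $c_n\in\mathbb R$ and $M_n>0$. Let $D$ be a convex set such that each $\xi\in D$ satisfies $B_n\xi\in C$ for all large $n$. Passing to the limit in the defining inequality shows that $H$ is quasi-convex on $\overline D$.

**Definition 2.1.** The set $C$ is *nearly polyhedral* if $C^\infty$ is polyhedral and $\operatorname{dist}(\cdot,C^\infty)$ is bounded on $C$. Equivalently, $C$ is at finite Hausdorff distance from a polyhedron.

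Examples are polyhedra, sums of a compact convex set and a polyhedral cone, and $\{x\in\mathbb R^2_+:x_1x_2\ge1\}$.

**Remark 2.2.** Every sequence in a nearly polyhedral set $C$ has a subsequence of the form
$$x_n=p_n+Aw_n,\qquad p_n\to p,\qquad w_n\to+\infty\ \text{ componentwise}, \tag{2.2}$$
where $A$ is an $m\times k$ matrix with columns in $C^\infty$, and $k=0$ is allowed. Indeed, write $x_n$ as a bounded term plus a nonnegative combination of finitely many generators of $C^\infty$. Along a subsequence, each coefficient converges or tends to $+\infty$. Absorb the convergent ones into $p_n$.

With $L=\operatorname{range}A$, we have $p\in\overline{C+L}$. Replacing $(p_n,w_n)$ by $(p_n+Au,w_n-u)$ moves $p$ to any desired point of $p+L$.

The next lemma provides room for rescaling near such a sequence. Its proof is in the appendix.

**Lemma 2.3.** *Suppose that $\operatorname{int}C\ne\emptyset$. Let $A$ have $k\ge1$ columns, all in $C^\infty$, and let $p\in\overline{C+\operatorname{range}A}$. Let $w_n\to+\infty$ componentwise and $0\le\eta_n\to0$. Let $T$ be the closure of the open convex cone $\{t(z-p):t>0,\ z\in\operatorname{int}C\}$. Then there are $\epsilon_n>0$ with $\epsilon_n\to0$ and $\eta_n/\epsilon_n\to0$ such that the following holds. For each $b\in\operatorname{int}T$ and $c>0$, and all large $n$,*
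$$p+\epsilon_nb+Aw\in C\quad\text{whenever }w\ge cw_n .$$

## 3 Asymptotically well behaved quasi-convex polynomials

A small gradient says little about a quasi-convex polynomial, as $f(x)=x^3$ shows. We measure stationarity by $\Delta$ instead.

**Definition 3.1.** A sequence $\{x_n\}\subseteq C$ is *stalling* if $\Delta(x_n)\to0$. We call $f$ *$\Delta$-AWB on $C$* if every stalling sequence satisfies $f(x_n)-f_*\to0$. When $f_*=-\infty$, this means that no stalling sequence exists.

**Theorem 3.1.** *If $C$ is nearly polyhedral, then every $f\in Q_d(C)$ is $\Delta$-AWB on $C$.*

For convex $f$ one has $\Delta(x)\le\|\nabla f(x)\|$, so this contains [7, Theorem 3.2]. The following example shows the new difficulty.

**Example 3.1.** Let $f(x)=x_1^3-x_1x_2$ and $C=\mathbb R^2_+$. For $\lambda<0$, $S_\lambda$ is the epigraph of the convex function $x_1^2-\lambda/x_1$, $x_1>0$. For $\lambda\ge0$, it is the epigraph of the convex function equal to $0$ on $[0,\lambda^{1/3}]$ and to $x_1^2-\lambda/x_1$ beyond. Thus $f\in Q_3(C)$, although $f$ is neither convex on $C$ nor quasi-convex on $\mathbb R^2$. All level sets have recession cone $\mathbb R_+(0,1)$. In this direction $f$ decreases at rate $x_1$, which vanishes on an edge of $C$.

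For the rest of this section, $C$ is nearly polyhedral and $f\in Q_d(C)$. By restricting to $\operatorname{aff}C$ we assume that $\operatorname{int}C\ne\emptyset$. Let $N=\{v:\partial_vf\equiv0\}$, and let $\pi$ be the orthogonal projection onto $N^\perp$. Then $f=f\circ\pi$.

**Lemma 3.1.** (1) *If $f_*=-\infty$, there is a unit vector $v\in C^\infty\setminus N$ such that $f(x+tv)$ is nonincreasing in $t\ge0$ for all $x\in C$.*

(2) *If $f_*>-\infty$, then every $\pi(S_\lambda)$ is bounded. Moreover, for each $a\in C$ there is $\kappa_a>0$ with*
$$\operatorname{dist}\big(x,C\cap(a+N)\big)\le\kappa_a(1+f(x)-f_*)\quad\text{for all }x\in C. \tag{3.1}$$

*Proof.* If every $\pi(S_\lambda)$ is bounded, then $f_*>-\infty$, because $f=f\circ\pi$. Suppose instead that some $\pi(S_\lambda)$ is unbounded. Its closure contains a half-line $\pi x+\mathbb R_+\bar v$ with $x\in S_\lambda$ and $\bar v\ne0$. This half-line stays within bounded distance of the closed cone $\pi(C^\infty)$. Hence $\bar v=\pi v$ for some $v\in C^\infty\setminus N$. Since $f(x+tv)\le\lambda$ for $t\ge0$, Lemma 2.2 shows that $f$ is nonincreasing along $v$ and that $f_*=-\infty$. This proves everything except (3.1).

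Fix $\rho>\operatorname{diam}\pi(S_{f(a)+1})$. Let $x\in C$, $\ell=\|\pi(x-a)\|$ and $\psi(t)=f(a+t(x-a))-f(a)$. If $\ell\ge\rho$, then $\psi(\rho/\ell)>1$. Quasi-convexity then gives $f(x)>f(a)$ and $|\psi|\le f(x)-f_*$ on $[0,1]$. As $\psi(0)=0$, (P4) yields $1<(\rho/\ell)\gamma(f(x)-f_*)$. So in all cases
$$\operatorname{dist}(x,a+N)=\ell\le\gamma\rho(1+f(x)-f_*).$$
Also $a+C^\infty\subseteq C$, and $\operatorname{dist}(\cdot,a+C^\infty)$ is bounded on $C$. Applying (P1) to $a+N$ and $a+C^\infty$ gives (3.1). □

### 3.1 Unbounded below case

We begin with the rigidity property mentioned in the introduction.

**Lemma 3.2.** *Let $T\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior. Let $H(\sigma,b,t)$ be a polynomial that is quasi-convex on $\mathbb R_+\times T\times\mathbb R_+$. Suppose that $H(0,\cdot,0)\equiv0$, that $H(1,\cdot,0)$ is bounded below on $T$, and that $H(\cdot,\cdot,0)\not\equiv0$. Then $H$ does not depend on $b$.*

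*Proof.* Let $u\in\operatorname{int}T$. The polynomial $H_0=H(\cdot,\cdot,0)$ vanishes on the half-line $\{(0,su):s\ge0\}$. It is bounded below on the parallel half-line starting at the interior point $(1,u)$ of $\mathbb R_+\times T$. By Lemma 2.2(2), $\partial_{(0,u)}H_0\equiv0$. Such vectors $u$ span $\mathbb R^m$, so $H_0(\sigma,b)=h(\sigma)$. Here $h(0)=0$ and $h\not\equiv0$.

Thus $H$ is constant on each half-line $\{(\sigma,su,0):s\ge0\}$. If $\partial_{(0,u,0)}H\not\equiv0$, then Lemma 2.2(3) with $\xi=(\sigma,0,0)$ and $\eta=(\sigma',0,0)$ gives
$$h'(\sigma)(\sigma'-\sigma)\le0\quad\text{for all }\sigma,\sigma'\ge0 .$$
This makes $h$ constant, a contradiction. Hence $\partial_{(0,u,0)}H\equiv0$ for all $u\in\operatorname{int}T$. □

**Proposition 3.1.** *If $f_*=-\infty$, there is no stalling sequence.*

*Proof.* Suppose that $\{x_n\}$ is stalling. We may assume that it has the form (2.2) and that $f(x_n)$ converges in $[-\infty,+\infty]$. Put $L=\operatorname{range}A$.

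*Case 1: $f$ equals a constant $\lambda$ on $p+L$.* Define
$$F_n(\sigma,z)=f(z+\sigma Aw_n)-\lambda,\qquad M_n=\|F_n\|_1\ge\|f-\lambda\|_1>0 .$$
Along a subsequence, $F_n/M_n\to H$ with $\|H\|_1=1$, and $1/M_n\to\mu\ge0$. If $\sigma>0$ and $z\in C+L$, then $z+\sigma Aw_n\in C$ for large $n$. So $H$ is quasi-convex on $\mathbb R_+\times\overline{C+L}$ by Remark 2.1. Since $H(\cdot,p)\equiv0$, Lemma 2.2(1) shows that $H$ is nonincreasing in $\sigma$ on this set.

Fix $z\in C$. The points $z+Aw_n\in C$ stay at bounded distance from $x_n$. Hence (2.1) gives $F_n(1,z)\ge F_n(1,p_n)-o(1)$, and so $H(1,z)\ge H(1,p)=0$. Consequently
$$0\le H(\sigma,z)\le H(0,z)=\mu(f(z)-\lambda)\quad\text{for all }\sigma\in[0,1],\ z\in C .$$
As $f_*=-\infty$, we must have $\mu=0$. Then $H$ vanishes on $[0,1]\times C$, contradicting $\|H\|_1=1$.

*Case 2: $f$ is not constant on $p+L$.* In particular $k\ge1$. Take $v$ from Lemma 3.1(1). Let $\nu$ be the largest degree of $t\mapsto f(z+tv)$ over $z\in p+L$, where constants have degree $0$. Generic points of $p+L$ attain this degree and satisfy $f(z)\ne\lim f(x_n)$. By Remark 2.2 we may assume that $p$ has both properties.

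Take $T$ and $\epsilon_n$ from Lemma 2.3 with $\eta_n=\|p_n-p\|$. Then $b_n=(p_n-p)/\epsilon_n\to0$. Write
$$F_n(\sigma,b,t)=f(p+\sigma Aw_n+\epsilon_nb+tv)-f(p)=\sum_{j=0}^dF_{n,j}(\sigma,b)t^j,$$
and put $M_n=\|F_{n,0}\|_1$. Since $F_{n,0}(1,b_n)=f(x_n)-f(p)$, the numbers $M_n$ are bounded away from zero for large $n$. Since $v\notin N$, some $F_{n,j}$ with $j\ge1$ is nonzero. We can therefore choose $q_n>0$ with
$$\sum_{j\ge1}\|F_{n,j}\|_1\,q_n^j=M_n. \tag{3.2}$$
Along a subsequence, $F_n(\sigma,b,q_nt)/M_n$ converges to a polynomial $H(\sigma,b,t)$. By construction, $\|H(\cdot,\cdot,0)\|_1=1$ and $H$ depends on $t$. By Lemma 2.3 and Remark 2.1, $H$ is quasi-convex on $\mathbb R_+\times T\times\mathbb R_+$. By the choice of $v$, it is nonincreasing in $t$ there.

We check the other hypotheses of Lemma 3.2. First, $H(0,b,0)=0$ because $f(p+\epsilon_nb)\to f(p)$. Second, let $b\in\operatorname{int}T$. For large $n$ the point $p+Aw_n+\epsilon_nb$ lies in $C\cap\mathbb B(x_n,1)$, so
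$$F_n(1,b,0)\ge F_n(1,b_n,0)-\Delta(x_n).$$
Hence $H(1,\cdot,0)\ge H(1,0,0)$ on $T$.

By Lemma 3.2, $H$ does not depend on $b$. Lemma 2.2(2), applied at an interior point $(1,b,1)$, now gives $H(1,0,t)\to-\infty$. So for some $j\ge1$ the coefficient of $t^j$ in $H(1,0,t)$ is nonzero:
$$\lim_{n\to\infty}F_{n,j}(1,b_n)\,q_n^j/M_n\ne0. \tag{3.3}$$

Each $F_n(1,0,\cdot)$ has degree at most $\nu$, because $p+Aw_n\in p+L$. Thus $1\le j\le\nu$. The number $F_{n,\nu}(0,0)$ is the leading coefficient of $f(p+tv)$, so it is nonzero and independent of $n$. By (3.2), $q_n^\nu=O(M_n)$, and therefore
$$q_n^j\le\max\{1,q_n^\nu\}=O(M_n).$$
On the other hand, $F_{n,j}(1,b_n)$ is the coefficient of $t^j$ in $f(x_n+tv)$. Lemma 2.1(2) with $y=x_n+v$ gives $|F_{n,j}(1,b_n)|\le\gamma\Delta(x_n)\to0$. This contradicts (3.3). □

### 3.2 Bounded below case

**Proposition 3.2.** *If $f_*>-\infty$, every stalling sequence satisfies $f(x_n)\to f_*$.*

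*Proof.* Assume that $f_*=0$. Given $a\in C$, use (3.1) to choose $y_n\in C\cap(a+N)$ with $\ell_n=\|x_n-y_n\|\le\kappa_a(1+f(x_n))$. Note that $f(y_n)=f(a)$. Along any subsequence on which $f(x_n)$ is bounded, (2.1) gives $\limsup f(x_n)\le f(a)$. As $a$ is arbitrary, it remains only to rule out a stalling sequence with $f(x_n)\to+\infty$. Take such a sequence in the form (2.2). Necessarily $k\ge1$.

*Step 1: a gradient estimate.* We have $\ell_n\ge\|\pi(x_n-a)\|\to\infty$ and $\nabla f\perp N$. Lemma 2.1(2) gives, for large $n$,
$$|\langle\nabla f(x_n),x_n-a\rangle|=|\langle\nabla f(x_n),x_n-y_n\rangle|\le\gamma\ell_n\Delta(x_n)=o(f(x_n)).$$
This holds for every $a\in C$, and $C$ has interior points. Subtracting these relations for different $a$ gives $\|\nabla f(x_n)\|=o(f(x_n))$. Hence $\langle\nabla f(x_n),Aw_n\rangle=o(f(x_n))$.

*Step 2: passage to a curve.* Apply (P3) to
$$\phi(z,w)=\|z-p\|+\sum_i\frac1{w_i}+\frac{1+|\langle\nabla f(z+Aw),Aw\rangle|}{f(z+Aw)},$$
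defined where $w>0$ and $f(z+Aw)>0$. We obtain semialgebraic curves with $z(s)\to p$ and $w(s)\to+\infty$ componentwise. The curve $x(s)=z(s)+Aw(s)$, which need not lie in $C$, satisfies
$$f(x(s))\sim cs^\alpha\quad(c,\alpha>0),\qquad\langle\nabla f(x(s)),Aw(s)\rangle=o(f(x(s))). \tag{3.4}$$

The span of the germs at infinity of the components of $w(s)$ has a basis $g_1,\dots,g_l$ with $g_j(s)\sim s^{\alpha_j}$ and $\alpha_1>\dots>\alpha_l$. (Choose an element of maximal growth, pass to the hyperplane of elements of smaller growth, and repeat.) For large $s$ write $w(s)=\sum_jg_j(s)u_j$ with $u_j\in\mathbb R^k$. For $\xi\in\mathbb R^l$ put
$$W_n\xi=\sum_j\xi_jg_j(n)u_j .$$
The ratio of the $i$th components of $W_n\xi$ and $w(n)$ tends to $\xi_j$, where $j$ is the first index with $(u_j)_i\ne0$. So if $\xi>0$, then $W_n\xi\ge c'w(n)$ for some $c'>0$ and all large $n$.

*Step 3: rescaling.* Apply Lemma 2.3 to the sequence $w(n)$, with $\eta_n=\sup_{s\ge n}\|z(s)-p\|$. Set
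$$F_n(\xi,b)=f(p+\epsilon_nb+AW_n\xi),\qquad M_n=\|F_n\|_1 .$$
For $\theta\ge1$ we have $F_n(\xi_n(\theta),b_n(\theta))=f(x(\theta n))$, where
$$\xi_n(\theta)=\Big(\frac{g_j(\theta n)}{g_j(n)}\Big)_j\to(\theta^{\alpha_j})_j,\qquad b_n(\theta)=\frac{z(\theta n)-p}{\epsilon_n}\to0 .$$
Taking $\theta=1$ shows that $M_n\ge f(x(n))$ for large $n$, so $M_n\to\infty$. Along a subsequence, $F_n/M_n\to H$ with $\|H\|_1=1$, and $f(x(n))/M_n\to\mu\ge0$.

By Lemma 2.3 and Remark 2.1, $H$ is nonnegative and quasi-convex on $\mathbb R^l_+\times T$. Also $H(0,\cdot)\equiv0$. Lemma 2.2(2) then forces $\partial_{(0,u)}H\equiv0$ for all $u\in T$, so $H=H(\xi)$. With $\mathbf 1=(1,\dots,1)$, (3.4) yields
$$H(\theta^{\alpha_1},\dots,\theta^{\alpha_l})=\mu\theta^\alpha\quad(\theta\ge1),\qquad\langle\nabla H(\mathbf 1),\mathbf 1\rangle=0. \tag{3.5}$$

The curve in (3.5) spans $\mathbb R^l$, because the $\alpha_j$ are distinct. If $\mu=0$, then $H$ vanishes on the convex hull of this curve and the origin. That hull has interior points, contradicting $\|H\|_1=1$.

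So $\mu>0$, and differentiating at $\theta=1$ shows that $\nabla H(\mathbf 1)\ne0$. By (3.5), some coordinate vector $e_j$ satisfies $\langle\nabla H(\mathbf 1),e_j\rangle>0$. For small $t>0$ we have $H(te_j)<\mu=H(\mathbf 1)$. Quasi-convexity then gives
$$0\ge\langle\nabla H(\mathbf 1),te_j-\mathbf 1\rangle=t\langle\nabla H(\mathbf 1),e_j\rangle>0,$$
a contradiction. □

Propositions 3.1 and 3.2 together prove Theorem 3.1.

## 4 Application: global error bounds

The following lemma converts descent into distance.

**Lemma 4.1.** *Let $f\in Q_d(C)$, $x\in C$, $\rho>0$ and $0<r\le\Delta_\rho(x)$. Then*
$$\operatorname{dist}(x,S_{f(x)-r})\le\rho\big(\gamma r/\Delta_\rho(x)\big)^{1/d}.$$

*Proof.* Call the right-hand side $\rho_1$. We need $\Delta_{\rho_1}(x)\ge r$. This is clear if $\rho_1\ge\rho$, and follows from Lemma 2.1(1) otherwise. □

### 4.1 Nearly polyhedral case

**Theorem 4.1.** *Let $C$ be nearly polyhedral, $f\in Q_d(C)$ and $\lambda_0>f_*$. Then (1.2) holds with one constant $\tau$ for all $\lambda\ge\lambda_0$. If $f_*=-\infty$, one constant serves all $\lambda\in\mathbb R$.*

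*Proof.* By Theorem 3.1 there is $c>0$ with $\Delta\ge c$ on $C\setminus S_{\lambda_0}$, and on all of $C$ if $f_*=-\infty$. Let $x\in C$ and $r=f(x)-\lambda>0$. As long as the residual exceeds $c$, move to a minimizer of $f$ on the part of $C$ within distance $1$ of the current point. After at most $r/c$ moves, the residual is at most $\min\{c,r\}$. If it is still positive, apply Lemma 4.1 with $\rho=1$. Altogether
$$\operatorname{dist}(x,S_\lambda)\le r/c+(\gamma r/c)^{1/d}.\qquad\square$$

### 4.2 Polyhedral case

On a polyhedron we can also reach the minimal level. Attainment of the minimum in the next lemma is known [9, Theorem 1].

**Lemma 4.2.** *Let $C$ be a polyhedron and $f\in Q_d(C)$ with $f_*=0$. Then $S_0$ is a nonempty polyhedron, and there is $\tau_0>0$ with*
$$\operatorname{dist}(x,S_0)\le\tau_0f(x)^{1/d}\quad\text{for all }x\in S_1 .$$

*Proof.* Suppose first that $S_1$ is compact. Then $S_0$ is nonempty and convex. The polynomial $f$ vanishes on $E=\operatorname{aff}S_0$, so $S_0=C\cap E$. Translate so that $0\in\operatorname{ri}S_0$. The polyhedral cone $K=\mathbb R_+C$ contains the subspace $E$, and $K\cap\mathbb B(0,2\rho)\subseteq C$ for some $\rho>0$. The set
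$$Z=\{y+u:\ y\in E,\ \|y\|\le\rho,\ u\in K\cap E^\perp,\ \|u\|=\rho\}$$
is a compact subset of $C\setminus E$. Hence $f\ge c$ on $Z$ for some $c>0$.

Choose $\theta\in(0,1]$ with $\theta S_1\subseteq\mathbb B(0,\rho)$. For $x\in S_1\setminus E$, write $\theta x=y+tu$ with $y\in E$, $u\in E^\perp$, $\|u\|=\rho$ and
$$t=\theta\operatorname{dist}(x,E)/\rho\in(0,1].$$
Then $y\in S_0$. Also $tu=\theta x-y\in K$, so $y+u\in Z$. Quasi-convexity gives $f(\theta x)\le f(x)$, and then $0\le f\le f(x)$ on $[y,y+tu]$. By (P4), $c\le f(y+u)\le\gamma t^{-d}f(x)$. Thus
$$\operatorname{dist}(x,E)\le(\rho/\theta)(\gamma/c)^{1/d}f(x)^{1/d}\quad\text{for all }x\in S_1. \tag{4.1}$$

In general, restrict to $\operatorname{aff}C$ and take $N$ and $\pi$ as in Section 3. On the polyhedron $\pi(C)$, the level sets of $f$ are the convex sets $\pi(S_\lambda)$. They are compact by Lemma 3.1(2). The first part, applied to $\pi(C)$, gives an affine subspace $E\subseteq N^\perp$ with $S_0=C\cap(E+N)\ne\emptyset$. Since $\operatorname{dist}(x,E+N)=\operatorname{dist}(\pi x,E)$, the conclusion follows from (4.1) and (P1). □

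We can now prove the main result.

**Theorem 4.2.** *Let $C$ be a nonempty polyhedron, and let $f$ be a polynomial of degree at most $d$ that is quasi-convex on $C$. There is $\tau>0$ such that, for all $x\in C$ and all $\lambda$ with $S_\lambda\ne\emptyset$,*
$$\operatorname{dist}(x,S_\lambda)\le\tau\big([f(x)-\lambda]_++[f(x)-\lambda]_+^{1/d}\big).$$

*Proof.* Theorem 4.1 settles the case $f_*=-\infty$, so assume that $f_*=0$. The same theorem gives a constant $\tau_1$ for all $\lambda\ge1$.

Let $0\le\lambda<1$, $x\in C$ and $r=f(x)-\lambda>0$. Let $x'$ be the point of $S_1$ nearest to $x$. Then $\|x-x'\|\le\tau_1(r+r^{1/d})$ and $f(x')\le f(x)$. If $f(x')\le\lambda$, we are done. Otherwise put $\rho=\operatorname{dist}(x',S_0)>0$, so that $\Delta_\rho(x')=f(x')$. Lemmas 4.1 and 4.2 give
$$\operatorname{dist}(x',S_\lambda)\le\rho\big(\gamma r/f(x')\big)^{1/d}\le\tau_0(\gamma r)^{1/d}.$$
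So $\tau=\tau_1+\tau_0\gamma^{1/d}$ works. □

**Example 4.1.** Let $f(x)=x_1^d+x_2$ on $\mathbb R^2_+$, so that $S_0=\{0\}$. The distance to $S_0$ equals $f^{1/d}$ on the first axis and $f$ on the second. Hence neither exponent can be improved.

Convexity of the target level set alone is not enough. For the familiar example $f(x)=(x_1x_2-1)^2+(x_1-1)^2$ on $\mathbb R^2$, we have $S_0=\{(1,1)\}$, while $f(1/n,n)\le1$ for all $n\geq 1$.

The first corollary extends [7, Theorem 4.3]. The proof there adds the constraints, an operation that does not preserve quasi-convexity.

**Corollary 4.1.** *Let $C$ be a polyhedron, let $f_1,\dots,f_r\in Q_d(C)$ be nonnegative on $C$, and let $f=\max_if_i$. If $S_0\ne\emptyset$, then (1.2) holds at $\lambda=0$ for some $\tau$.*

*Proof.* By Lemma 4.2, the zero sets of the $f_i$ in $C$ are polyhedra. Their intersection is $S_0$. Combine (P1) with Theorem 4.2. □

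The second corollary is modeled on [8]. It allows pieces of odd degree, as in $\sum_i[\langle a_i,x\rangle-b_i]_+^3$.

**Corollary 4.2.** *Let $C$ be a union of nonempty polyhedra $P_1,\dots,P_r$. Let $f:C\to\mathbb R$ agree on each $P_j$ with an element of $Q_d(P_j)$, and suppose that $S_0\ne\emptyset$. Then (1.2) holds at $\lambda=0$ for some $\tau$ if and only if $\operatorname{dist}(\cdot,S_0)$ is bounded on every $S_\mu$. This is always the case if $f$ is convex on $C$.*

*Proof.* Necessity is clear. On a piece that meets $S_0$, apply Theorem 4.2. On any other piece $P_j$, Lemma 4.2 shows that $f$ attains a minimum $\mu_j>0$, and that its minimizers form a polyhedron $Z_j$. If $\operatorname{dist}(\cdot,S_0)\le\beta_j$ on $Z_j$, then Theorem 4.2 gives, for $x\in P_j$,
$$\operatorname{dist}(x,S_0)\le\operatorname{dist}(x,Z_j)+\beta_j\le\tau_j\big(f(x)+f(x)^{1/d}\big)+\beta_jf(x)/\mu_j .$$
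This proves sufficiency.

If $f$ is convex, then, being continuous, its nonempty level sets share one recession cone [13, Theorem 8.7]. So $Z_j^\infty\subseteq S_0^\infty$. As $Z_j$ is a polytope plus $Z_j^\infty$, a bound $\beta_j$ exists. □

### 4.3 Necessity of the assumptions on the constraint set

**Theorem 4.3.** *For a nonempty closed convex set $C$, the following are equivalent.*

(1) *$C$ is nearly polyhedral.*

(2) *Every polynomial that is quasi-convex on $C$ is $\Delta$-AWB on $C$.*

(3) *Every convex polynomial $f$ of degree at most $2$ with $f_*=-\infty$ satisfies (1.2), with $d=2$ and one constant $\tau$ for all $\lambda$.*

*Proof.* Theorem 3.1 gives (1)⇒(2), and the proof of Theorem 4.1 gives (2)⇒(3).

Assume (3). Let $\Pi$ be an orthogonal projection, and let $\bar v$ be a unit recession direction of $\overline{\Pi C}$. Let $R$ be the orthogonal projection onto $\operatorname{range}\Pi\cap\bar v^\perp$, and put
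$$f(x)=\|Rx\|^2-\langle\bar v,x\rangle .$$
Since $f=f\circ\Pi$, we have $f_*=-\infty$. Starting from $x_0\in C$, (3) gives points $x_j\in S_{f(x_0)-j}$ with $\|x_{j+1}-x_j\|\le2\tau$. Let $v\in C^\infty$ be a cluster point of $x_j/j$. Dividing
$$0\le\|Rx_j\|^2\le f(x_0)-j+\langle\bar v,x_j\rangle$$
by $j^2$ and by $j$ gives $Rv=0$ and $\langle\bar v,v\rangle\ge1$. So $\Pi v$ is a positive multiple of $\bar v$.

It follows that $\Pi(C^\infty)=(\overline{\Pi C})^\infty$, and this set is closed. By (P2), $C^\infty=\{x:\langle a_i,x\rangle\le0\text{ for all }i\}$ for finitely many nonzero vectors $a_i$. Taking $\Pi$ to be the projection onto $\mathbb Ra_i$ shows that $\langle a_i,\cdot\rangle$ is bounded above on $C$. Hence $C$ lies in a polyhedron with recession cone $C^\infty$, which gives (1). □

**Theorem 4.4.** *Let $C$ be nonempty, closed and convex. Suppose that every convex polynomial of degree at most $2$ satisfies (1.2), with $d=2$ and one constant $\tau$ for all its nonempty level sets. Then $C$ is a polyhedron.*

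*Proof.* By Theorem 4.3, $C$ is nearly polyhedral.

*Step 1: $C+L$ is closed for every subspace $L$.* Let $p\in\overline{C+L}$ and $f=\operatorname{dist}(\cdot,p+L)^2$, so that $f_*=0$. The hypothesis gives points $x_j\in S_{4^{-j}}$, $j\geq 0$, with $\|x_{j+1}-x_j\|\le2\tau2^{-j}$. Their limit lies in $C\cap(p+L)$, so $p\in C+L$. At level $0$ we also obtain
$$\operatorname{dist}(x,C\cap(p+L))\le2\tau\operatorname{dist}(x,p+L) \tag{4.2}$$
for all $x\in C$ with $\operatorname{dist}(x,p+L)\le1$.

*Step 2: for every $L$ and $p\in C+L$, the cone $K=\mathbb R_+(C+L-p)$ is polyhedral.* Let $u\in\overline K\cap L^\perp$ be a unit vector. There are $u_j\to u$, $t_j\downarrow0$ and $x_j\in C\cap(p+t_ju_j+L)$. By (4.2) for the subspace $L+\mathbb Ru$, there are $s_j\in\mathbb R$ and $y_j\in C\cap(p+s_ju+L)$ with $\|y_j-x_j\|=o(t_j)$. Then $s_j=t_j+o(t_j)>0$ for large $j$, so $u\in K$.

As $K\supseteq L$, this shows that $K$ is closed. Replacing $L$ by $L+L'$ shows that $K+L'$ is closed for every subspace $L'$. By (P2), $K$ is polyhedral. Scaling its generators, we see that $C+L$ contains a polytope $V$ that is a neighborhood of $p$ in $p+K$.

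*Step 3: finiteness.* For $x\in C$ let $C_x=x+\mathbb R_+(C-x)$. By Step 2 each $C_x$ is a polyhedron, and projection onto $C$ shows that $C=\bigcap_xC_x$. It suffices to show that only finitely many distinct sets $C_x$ occur.

Otherwise, choose $x_n$ of the form (2.2) with the sets $C_{x_n}$ pairwise distinct. Take $K$ and $V$ from Step 2 for $L=\operatorname{range}A$ and $p$. The vertices of $V$ lie in $C+L$, so for large $n$
$$V+Aw_n\subseteq C\subseteq p+K .$$
Since $p_n\to p$ and $K+L=K$, the set $C$ coincides with $p+K$ near $x_n$ for large $n$. Then $C_{x_n}$ is defined by those inequalities of the polyhedron $p+K$ that are active at $x_n$. This leaves finitely many possibilities, a contradiction. □

## 5 Conclusions and remarks

A polynomial of degree at most $d$ that is quasi-convex on a polyhedron has a global error bound there with exponent $1/d$, uniformly over its nonempty level sets. Among closed convex sets, this property characterizes polyhedra. The underlying $\Delta$-AWB property characterizes the sets at finite Hausdorff distance from a polyhedron.

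Our bounds concern points of $C$. They cannot in general be extended to all of $\mathbb R^m$ by adding $\operatorname{dist}(x,C)$ to the residual. Shironin's example [7, Example 4.1] rules this out even for a half-space and a convex polynomial. Also, the constant $\tau$ comes from a compactness argument, and we have not estimated it in terms of the data.

## References

[1] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, 2003.

[2] B. Bank and R. Mandel, *Parametric Integer Optimization*, Akademie-Verlag, 1988.

[3] E. G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002), 37–48.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] H. V. Hà, Global Hölderian error bound for nondegenerate polynomials, SIAM J. Optim. 23 (2013), 917–933.

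[6] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[7] G. Li, On the asymptotically well behaved functions and global error bound for convex polynomials, SIAM J. Optim. 20 (2010), 1923–1943. Numbering follows the preprint of December 11, 2009.

[8] G. Li, Global error bounds for piecewise convex polynomials, Math. Program. 137 (2013), 37–64.

[9] J. E. Martínez-Legaz, D. Noll and W. Sosa, Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451.

[10] H. Mirkil, New characterizations of polyhedral cones, Canad. J. Math. 9 (1957), 1–4.

[11] H. V. Ngai, Global error bounds for systems of convex polynomials over polyhedral constraints, SIAM J. Optim. 25 (2015), 521–539.

[12] W. T. Obuchowska, On generalizations of the Frank–Wolfe theorem to convex and quasi-convex programmes, Comput. Optim. Appl. 33 (2006), 349–364.

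[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] S. Suzuki and D. Kuroiwa, Nonlinear error bounds for quasiconvex inequality systems, Optim. Lett. 11 (2017), 107–120.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[16] X. Wang, B. F. Lourenço and T. K. Pong, Error bounds for perspective cones of a class of nonnegative Legendre functions, arXiv:2509.26289.

[17] W. H. Yang, Error bounds for convex polynomials, SIAM J. Optim. 19 (2008), 1633–1647.

[18] M. Yi, G. Li and T. K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997.

## Appendix

**Proof of Lemma 2.3.** We may assume that the least component $\omega_n$ of $w_n$ is positive. Since $\omega_n\to\infty$ and $p\in\overline{C+\operatorname{range}A}$,
$$\delta_n=\min\{\operatorname{dist}(p+Au,C):\|u\|\le\sqrt{\omega_n}\}\to0 .$$
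Choose $a_n=p+h_n+Au_n\in C$ with $\|h_n\|=\delta_n$ and $\|u_n\|\le\sqrt{\omega_n}$. Put $\epsilon_n=(\delta_n+\eta_n+1/n)^{1/2}$. Then $\epsilon_n$, $\delta_n/\epsilon_n$ and $\eta_n/\epsilon_n$ all tend to $0$.

Let $b\in\operatorname{int}T$. An open convex set is the interior of its closure, so $b=t(z-p)$ with $t>0$ and $z\in\operatorname{int}C$. Put $\theta_n=t\epsilon_n$ and $z_n=z-(1-\theta_n)h_n/\theta_n$. For large $n$ we have $\theta_n<1$ and $z_n\in C$. Hence
$$p+\epsilon_nb+(1-\theta_n)Au_n=(1-\theta_n)a_n+\theta_nz_n\in C .$$
Once $c\omega_n\ge\sqrt{\omega_n}$, every $w\ge cw_n$ satisfies $w-(1-\theta_n)u_n\ge0$. Adding the vector $A(w-(1-\theta_n)u_n)\in C^\infty$ gives $p+\epsilon_nb+Aw\in C$. □
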